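# Noise is context-free in quantum communication exactly when it can be simulated letter by letter

Claude

*Autonomous unpublished manuscript*

**Which of two quantum channels is the noisier can depend on the classical communication available and on the other channels in use. We determine when it does not. A context is an auxiliary channel together with a limit on the number of classical messages. All systems are finite dimensional, and noiseless qubits are allowed at a vanishing rate. We prove that a channel $\mathcal N$ generates entanglement at least as fast as a channel $\mathcal M$ in every context if and only if $n$ uses of $\mathcal N$, with forward classical communication, reproduce $n$ outputs of $\mathcal M$ with vanishing error per output. When this fails, there are contexts with a single feedback message in which $\mathcal M$ beats $\mathcal N$ by arbitrarily many ebits per use. In particular, every channel that is not entanglement breaking, even one with zero two-way quantum capacity, raises the single-feedback capacity of suitable auxiliary channels without bound. We leave open whether the one-way capacity alone, or the unrestricted two-way capacity alone, admits such a characterization.**

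## Introduction

Classical channels are easy to rank. Their capacity is additive, feedback does not change it [1], and with shared randomness a channel of larger capacity can simulate any channel of smaller capacity [2]. Quantum channels behave in the same way when entanglement is free [3].

Without free entanglement the ranking breaks down in two ways. First, the worth of a channel depends on its companions. Two channels of zero quantum capacity can have positive capacity together [4], which led Winter and Yang to study the most that a channel can add to another [5]. Second, its worth depends on the classical communication. Nema, Maity, Strelchuk and Elkouss [6] found families of channels along which the one-way capacity rises while the two-way capacity falls. They concluded that the meaning of noise is relative to the available resources.

This leaves a basic question: when is one channel noisier than another in *every* context? A natural sufficient condition is that the noisier channel can be built from the other by encoding and decoding. The difficulty is whether anything else can make the comparison unanimous.

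For one-shot figures of merit the answer is known. Blackwell's theorem [7] and its quantum versions [8] characterize simulation by scores in decision problems. Closest to our setting, Rosset, Buscemi and Liang [9] characterize single-copy simulation with forward classical communication by scores in semiquantum games. These arguments use the linearity of a score in the channel. Capacities are not linear, and they optimize over codes of unbounded length that treat the channel and its companion jointly. Comparisons by information quantities are also known to give orders weaker than single-copy degradation, such as the less-noisy and more-capable orders [10, 11].

Here we show that capacities nevertheless determine asymptotic simulation, in the letter-by-letter sense defined below. The main step converts any linear score into a capacity. For each test on a bipartite state, we construct auxiliary channels such that the rescaled joint capacity with one feedback message converges to the best average score attainable over the channel under study.

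## Results

All Hilbert spaces are finite dimensional and logarithms are to base two. We write $|A|$ for the dimension of $A$, and $H$ for the von Neumann, Shannon and binary entropies. The one-way and two-way quantum capacities are $\mathcal Q$ and $\mathcal Q_\leftrightarrow$. An *output state* of $\mathcal M:A\to B$ is a state $\sigma^{RB}=(\mathcal I\otimes\mathcal M)(\varphi^{RA})$ with $\varphi$ pure and $R\cong A$.

**Contexts.–** In an *$r$-message protocol* of length $n$ and *side rate* $\gamma$, Alice prepares a state, sends $n$ systems through the channel, and sends at most $\gamma n$ qubits noiselessly. She and Bob then exchange $r$ classical messages of any finite length, taking turns with Alice first. Local operations are free.

Let $\mathcal Q^\gamma_{[r]}$ be the supremum of the rates, in ebits per channel use, attainable with vanishing error. We set
$$\mathcal Q_{[r]}(\mathcal N):=\inf_{\gamma>0}\mathcal Q^\gamma_{[r]}(\mathcal N).$$
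These capacities interpolate between the usual ones (SI A):
$$\mathcal Q=\mathcal Q_{[1]}\le \mathcal Q_{[2]}\le\cdots,\qquad \sup_r\mathcal Q_{[r]}=\mathcal Q_\leftrightarrow .$$
For $r=2$, Bob sends one feedback message and the protocol ends. Up to the vanishing side rate, this is the reverse entanglement-distribution setting of [12].

A *context* is a pair $(\mathcal T,r)$, where $\mathcal T$ is a channel from Alice to Bob. The capacity of $\mathcal N$ in this context is $\mathcal Q_{[r]}(\mathcal N\otimes\mathcal T)$.

**Letter-by-letter simulation.–** Fix systems $R$ and $B$. In an *$(n,\gamma)$-code* for $\mathcal N$, Alice prepares a state and keeps systems $R_1,\dots,R_n$. She uses $\mathcal N$ $n$ times, and sends one classical message and at most $\gamma n$ noiseless qubits. Bob decodes to systems $B_1,\dots,B_n$. The *average output* of the code is $\frac1n\sum_\ell\omega^{R_\ell B_\ell}$. After a shared random permutation, every pair has this state.

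Let $\mathcal C_\gamma(\mathcal N)$ be the closure of the set of average outputs over all $n$, and put $\mathcal C(\mathcal N):=\bigcap_{\gamma>0}\mathcal C_\gamma(\mathcal N)$. These sets are compact, and they are convex because codes can be run side by side.

We say that $\mathcal N$ *simulates* $\mathcal M$ if $\mathcal C(\mathcal N)$ contains every output state of $\mathcal M$. The error is measured on each pair separately, as for marginal transformations of states [13].

**Context-free noise is simulable noise.–** Our main result is the following equivalence.

**Theorem 1.** *For finite-dimensional channels $\mathcal N$ and $\mathcal M$, the following are equivalent.*

1. *$\mathcal N$ simulates $\mathcal M$.*
2. *$\mathcal Q_{[r]}(\mathcal N\otimes\mathcal T)\ge\mathcal Q_{[r]}(\mathcal M\otimes\mathcal T)$ for every channel $\mathcal T$ and every $r\ge1$.*
3. *$\sup_{\mathcal T}\big[\mathcal Q_{[2]}(\mathcal M\otimes\mathcal T)-\mathcal Q_{[2]}(\mathcal N\otimes\mathcal T)\big]<\infty$.*

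Statement 2 includes the one-way capacity and implies the same inequality for the two-way capacity. Statement 3 gives a dichotomy: either $\mathcal M$ never wins, or it wins by arbitrarily large margins. If $\mathcal Q(\mathcal N)>0$, the theorem also holds with the side rate set to zero in all definitions (Remark 14).

Theorem 1 rests on an exact asymptotic formula. For an operator $0\le W\le I$ on $RB$, define
$$\operatorname{val}_{\mathcal N}(W):=\max_{\omega\in\mathcal C(\mathcal N)}\operatorname{Tr}W\omega .$$

**Theorem 2.** *For every such $W$ there are channels $\mathcal T_i$ and numbers $C_i\to\infty$, depending only on $W$, such that for every finite-dimensional channel $\mathcal N$,*
$$\lim_{i\to\infty}\frac{\mathcal Q_{[2]}(\mathcal N\otimes\mathcal T_i)}{C_i}=\operatorname{val}_{\mathcal N}(W).$$

**Unbounded superadditivity from a fixed channel.–** The channel $\mathcal N_{\lambda,p}$ of [6] transmits a qubit perfectly with probability $1-\lambda$. Otherwise it applies a measure-and-prepare channel depending on $p$, and Bob learns which case occurred. Let $E_{\rm sq}$ denote squashed entanglement.

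**Corollary 3.** *If $\mathcal M$ is not entanglement breaking, then*
$$\sup_{\mathcal T}\big[\mathcal Q_{[2]}(\mathcal M\otimes\mathcal T)-\mathcal Q_{[2]}(\mathcal T)\big]=\infty .$$
*The supremum remains infinite with $\mathcal Q_{[2]}(\mathcal N_{\lambda,p}\otimes\mathcal T)$ in place of $\mathcal Q_{[2]}(\mathcal T)$, provided $1-\lambda<E_{\rm sq}(\sigma)$ for some output state $\sigma$ of $\mathcal M$.*

For example, let $\mathcal M$ have an entangled Choi state with positive partial transpose, so that $\mathcal Q(\mathcal M)=\mathcal Q_\leftrightarrow(\mathcal M)=0$ [14]. Both capacities of $\mathcal N_{\lambda,1/2}$ equal $1-\lambda$ [6]. For $\lambda$ slightly below one, both therefore rank $\mathcal M$ as strictly noisier. Yet $\mathcal M$ wins by any prescribed margin in a suitable context.

## Discussion

Theorem 1 identifies the part of the notion of noise that survives a change of resources. A parameter acts as noise in all contexts precisely when each channel of the family simulates those with larger parameter. In the families of [6] the one-way and two-way capacities already disagree, so no member simulates another. Corollary 3 shows that agreement of these two capacities is not enough.

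The theorem can also be read as a reverse Shannon theorem without free entanglement. No single capacity decides whether one channel simulates another, but the collection of contextual capacities does. The information-theoretic order coincides with a simulation order, provided that simulation is asymptotic and is judged letter by letter.

The superadditivity in Corollary 3 differs from the extensive nonadditivity of [15], where both channels grow with the gain. Here $\mathcal M$ is fixed and may be a single noiseless qubit. This cannot happen for the one-way capacity, to which $\mathcal M$ adds at most $2\log|B|$.

Our results have several limits. The separating contexts use exactly one feedback message, and their auxiliary channels are very large. We do not characterize the orders defined by $\mathcal Q$ alone or by $\mathcal Q_\leftrightarrow$ alone, and we do not treat private capacities. When $\mathcal Q(\mathcal N)=0$, we do not know whether the vanishing side rate can be removed.

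## Methods

**The auxiliary channel.** Fix $W$ on $RB$, and put $d=|B|$ and $L=d^2$. Let $U_1,\dots,U_L$ be the correction unitaries for teleporting $B$. The channel $\mathcal T$ depends on a probability $\delta$, on integers $\mu,K,\nu$, and on $L$ orthonormal bases of $\mathbb C^K$. Their vectors are labelled by $\mathbb Z_K$.

The inputs of $\mathcal T$ are a system $R$, a *data* system $X$ of dimension $K$, and *locks* $\Lambda_1,\dots,\Lambda_\nu$, each equal to $\mathbb C^K\otimes\mathbb C^\nu$. The channel performs four steps.

1. *Lock.* It draws a uniform $j\in\{1,\dots,\nu\}$ and a unitary $G$ from a finitely supported unitary 2-design. It applies $G$ to $\Lambda_j$ and measures the factor $\mathbb C^K$, obtaining $k\in\mathbb Z_K$. Put $g=(j,G)$.

2. *Test.* It prepares a maximally entangled pair $B'C$ of local dimension $d$. It draws a uniform $\theta\in\{1,\dots,L\}$ and a bit $e$ with $\Pr[e=1]=\delta$. If $e=1$, it applies $U_\theta$ to $B'$ and measures $\{W,I-W\}$ on $RB'$. It sets $f=1$ if $e=1$ and the outcome is $W$, and $f=0$ otherwise.

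3. *Reward.* It prepares maximally entangled pairs $V_i\bar V_i$, $i=0,\dots,\mu$, of local dimension $K$. It draws a uniform permutation $o$ of $\{0,\dots,\mu\}$ and measures $\bar V_{o(0)}$ in basis $\theta$, obtaining $v$. If $f=1$ it sets $u=v$. Otherwise it draws a fresh uniform $u\in\mathbb Z_K$.

4. *Phase.* With $c=k+u \bmod K$, it applies $|x\rangle\mapsto \exp(2\pi\mathrm i\,cx/K)|x\rangle$ to $X$.

Bob receives $X$, $C$, $V_0,\dots,V_\mu$ and $g$. Everything else is discarded.

Step 1 is the retrocorrection mechanism of Bennett, Devetak, Shor and Smolin [16]. Step 2 is a teleportation test of the kind used in [8, 9]. Step 3 is a form of conjugate coding [17].

**Proof sketch of the capacity formula.** To obtain entanglement from $X$, the parties must remove the phase $k+u$. Alice can learn $k$ once Bob tells her $g$, by measuring a system entangled with the lock. To learn $u$, Bob teleports his half of a shared state $\omega^{RB}$ into $B'$ by a Bell measurement on $BC$. He then reads every $V_i$ in the basis named by his outcome. With probability $(\delta/L)\operatorname{Tr}W\omega$ his outcome is $\theta$ and $f=1$, in which case one of his readings is $u$. Hashing yields about $(\delta/L)\operatorname{Tr}(W\omega)\log K$ ebits (SI D).

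The converse must handle arbitrary joint attacks on $n$ uses. It has three ingredients.

First, for a typical use, $k$ is almost independent of all of Alice's inputs other than the locks, even given the values of $k$ in all other uses. Hence, when Bob speaks, he has almost no information about $\theta$, $e$ or $o$ in that use.

Second, we measure some of the unused systems $\bar V_i$. Conditioning on the outcomes removes the effect of the quantum side information, as in the conditioning arguments of [18]. An uncertainty relation then turns Bob's strategy into a classical guess for $\theta$, whose success probability bounds the rate.

Third, the data systems are almost classical from Bob's point of view. We show that they can be sent with classical communication and a small side rate. Alice and Bob can then act out $\mathcal T$ themselves, and use Bob's guess as a teleportation correction. This is a code for $\mathcal N$ alone, so its score is at most $\operatorname{val}_{\mathcal N}(W)$ up to small errors (SI E).

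**Proof sketch of the equivalence.** If $\mathcal N$ simulates $\mathcal M$, we run many copies of a protocol for $\mathcal M\otimes\mathcal T$ and replace the uses of $\mathcal M$ one position at a time. A theorem of Singh and Wilde [19] converts simulated output states into simulated channel uses. Hashing removes the remaining error without an extra message (SI B).

If $\mathcal N$ does not simulate $\mathcal M$, some $W$ separates an output state of $\mathcal M$ from $\mathcal C(\mathcal N)$, and Theorem 2 applies (SI F).

## References

[1] C. E. Shannon, IRE Trans. Inf. Theory **2**, 8 (1956).

[2] C. H. Bennett, P. W. Shor, J. A. Smolin and A. V. Thapliyal, IEEE Trans. Inf. Theory **48**, 2637 (2002).

[3] C. H. Bennett, I. Devetak, A. W. Harrow, P. W. Shor and A. Winter, IEEE Trans. Inf. Theory **60**, 2926 (2014); M. Berta, M. Christandl and R. Renner, Commun. Math. Phys. **306**, 579 (2011).

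[4] G. Smith and J. Yard, Science **321**, 1812 (2008).

[5] A. Winter and D. Yang, IEEE Trans. Inf. Theory **62**, 1415 (2016).

[6] A. Nema, A. G. Maity, S. Strelchuk and D. Elkouss, *Noise is resource-contextual in quantum communication*, arXiv:2305.00680.

[7] D. Blackwell, Ann. Math. Stat. **24**, 265 (1953).

[8] F. Buscemi, Commun. Math. Phys. **310**, 625 (2012); Phys. Rev. Lett. **108**, 200401 (2012).

[9] D. Rosset, F. Buscemi and Y.-C. Liang, Phys. Rev. X **8**, 021033 (2018).

[10] J. Körner and K. Marton, in *Topics in Information Theory* (North-Holland, 1977), p. 411.

[11] S. Watanabe, Phys. Rev. A **85**, 012326 (2012); C. Hirche, *Quantum estimation, channel orders, and private capacity*, arXiv:2610.03706.

[12] R. García-Patrón, S. Pirandola, S. Lloyd and J. H. Shapiro, Phys. Rev. Lett. **102**, 210501 (2009).

[13] G. Ferrari, L. Lami, T. Theurer and M. B. Plenio, Commun. Math. Phys. **398**, 291 (2023); R. Ganardi, T. V. Kondra and A. Streltsov, Phys. Rev. Lett. **133**, 250201 (2024).

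[14] P. Horodecki, M. Horodecki and R. Horodecki, J. Mod. Opt. **47**, 347 (2000).

[15] G. Smith and J. A. Smolin, Phys. Rev. Lett. **103**, 120503 (2009).

[16] C. H. Bennett, I. Devetak, P. W. Shor and J. A. Smolin, Phys. Rev. Lett. **96**, 150502 (2006).

[17] S. Wiesner, SIGACT News **15**, 78 (1983); I. Damgård, S. Fehr, L. Salvail and C. Schaffner, Proc. FOCS (2005), p. 449.

[18] P. Raghavendra and N. Tan, Proc. SODA (2012), p. 373; F. G. S. L. Brandão and A. W. Harrow, Commun. Math. Phys. **353**, 469 (2017).

[19] V. Singh and M. M. Wilde, *Two-way assisted quantum and secret-key capacities from bipartite state distillation*, arXiv:2612.25102.

[20] R. Alicki and M. Fannes, J. Phys. A **37**, L55 (2004); A. Winter, Commun. Math. Phys. **347**, 291 (2016).

[21] M. M. Wilde, *Quantum Information Theory* (Cambridge University Press, 2013).

[22] R. T. Powers and E. Størmer, Commun. Math. Phys. **16**, 1 (1970).

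[23] V. Vedral and M. B. Plenio, Phys. Rev. A **57**, 1619 (1998); M. B. Plenio, S. Virmani and P. Papadopoulos, J. Phys. A **33**, L193 (2000).

[24] I. Devetak and A. Winter, Proc. R. Soc. A **461**, 207 (2005).

[25] O. Fawzi, P. Hayden and P. Sen, J. ACM **60**, 44 (2013); R. Adamczak, R. Latała, Z. Puchała and K. Życzkowski, J. Math. Phys. **57**, 032204 (2016).

[26] M. Christandl and A. Winter, J. Math. Phys. **45**, 829 (2004); F. G. S. L. Brandão, M. Christandl and J. Yard, Commun. Math. Phys. **306**, 805 (2011).

---

# Supplemental Information

## A. Known facts and the relation to the usual capacities

Distances between states are measured in the trace norm $\|\cdot\|_1$.

**Fact 4.** *For states $\rho$ and $\tau$ the following hold.*

- *(a) $|H(A|B)_\rho-H(A|B)_\tau|\le\|\rho-\tau\|_1\log|A|+2$ [20].*
- *(b) $\|\rho-\tau\|_1^2\le2D(\rho\|\tau)$ [21].*
- *(c) $\|\sqrt\rho-\sqrt\tau\|_2^2\le\|\rho-\tau\|_1$ [22].*
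- *(d) The relative entropy of entanglement $E_R$ is convex and does not increase under local operations and classical communication. It satisfies $-H(A|B)\le E_R(A:B)\le\log\min\{|A|,|B|\}$ [23].*
- *(e) (Hashing.) Independent copies of $\rho^{AB}$ yield ebits at any rate below $-H(A|B)_\rho$, using one message from $A$ to $B$ [24].*

Hashing can be appended to independent repetitions of a protocol without adding a message. The last speaker receives nothing further, so that party can perform the final local operation and the hashing measurement before speaking.

**Fact 5** ([19], Theorems 3.1 and 3.2 and Corollary 3.4).

- *(a) $\mathcal Q_\leftrightarrow(\mathcal M)$ is the maximum of the distillable entanglement over the output states of $\mathcal M$.*
- *(b) $\mathcal Q_\leftrightarrow$ is continuous on channels of fixed dimensions.*
- *(c) Let $\varphi^{RA}$ be pure and $\sigma=(\mathcal I\otimes\mathcal M)(\varphi)$. There are protocols with inputs $A^m$ at Alice and outputs $B^m$ at Bob, using only local operations, forward classical communication and a shared state $\sigma^{\otimes m}$, with the following property. On input $\varphi^{\otimes m}$, with the references inaccessible, the largest distance between a marginal $R_iB_i$ and $\sigma$ tends to zero as $m\to\infty$.*

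**Lemma 6.** *$\mathcal Q_{[1]}=\mathcal Q$ and $\sup_r\mathcal Q_{[r]}=\mathcal Q_\leftrightarrow$.*

*Proof.* Alice's first message depends only on her own preparation, so we may fix its best value. Sending $\gamma n$ further qubits raises the coherent information by at most $2\gamma n$. The quantum capacity theorem [21] then gives $\mathcal Q\le\mathcal Q^\gamma_{[1]}\le\mathcal Q+2\gamma$.

By Fact 5(a), any rate below $\mathcal Q_\leftrightarrow$ is reached with arbitrarily small error by a protocol with finitely many messages, all sent after the channel uses. Repeating one such protocol in parallel and hashing gives $\sup_r\mathcal Q_{[r]}\ge\mathcal Q_\leftrightarrow$.

Conversely, let $\mathcal E$ be a qubit erasure channel with transmission probability $2\gamma$. With two-way communication it supplies the side qubits, so $\mathcal Q^\gamma_{[r]}(\mathcal N)\le\mathcal Q_\leftrightarrow(\mathcal N\otimes\mathcal E)$. By Fact 5(b), the right side tends to $\mathcal Q_\leftrightarrow(\mathcal N)$ as $\gamma\to0$. ∎

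## B. Proof that simulation implies domination in every context

**Lemma 7.** *Suppose $\mathcal N$ simulates $\mathcal M$. For every pure $\varphi^{RA}$ and every $\epsilon>0$, there are $m$ and a channel $\mathcal S:A^m\to B^m$ with the following properties. It is built from $m$ uses of $\mathcal N$, at most $\epsilon m$ noiseless qubits and one forward message. On input $\varphi^{\otimes m}$, every marginal $R_iB_i$ is within $\epsilon$ of $\sigma=(\mathcal I\otimes\mathcal M)(\varphi)$.*

*Proof.* Choose $m_1$ so that the error in Fact 5(c) is at most $\epsilon/2$. Choose an $(n,\epsilon)$-code for $\mathcal N$ all of whose output pairs are within $\epsilon/(2m_1)$ of $\sigma$, and run it $m_1$ times independently.

At each of the $n$ positions, the $m_1$ pairs are independent, so their joint state is within $\epsilon/2$ of $\sigma^{\otimes m_1}$. Use them as the shared state for one instance of Fact 5(c). This defines $\mathcal S$ with $m=nm_1$. ∎

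**Proposition 8.** *If $\mathcal N$ simulates $\mathcal M$, then $\mathcal Q_{[r]}(\mathcal N\otimes\mathcal T)\ge\mathcal Q_{[r]}(\mathcal M\otimes\mathcal T)$ for all $\mathcal T$ and $r$.*

*Proof.* Fix $\gamma,\epsilon>0$ and a rate $0<q<\mathcal Q_{[r]}(\mathcal M\otimes\mathcal T)$. For large $n$, take an $r$-message protocol of length $n$ and side rate $\gamma$ that produces $\lfloor qn\rfloor$ ebits with error $\epsilon$. We regard Alice's first message as a register of the state she prepares.

Let $\alpha_j$ be the marginal of the $j$th input to $\mathcal M$. Apply Lemma 7 to a purification of $\alpha_j$ with error $\epsilon/n$, obtaining a channel $\mathcal S_j$ on $m_j$ inputs.

Alice prepares independent runs of the protocol, indexed by the array $\prod_j\{1,\dots,m_j\}$. For $j=1,\dots,n$, apply $\mathcal S_j$ to the $j$th inputs on every line of the array in direction $j$.

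Before stage $j$, runs have interacted only along directions $1,\dots,j-1$. The runs on a line in direction $j$ are therefore independent, and each has $j$th input $\alpha_j$. The remaining systems of a run can be obtained from a purifying reference by a channel. By Lemma 7, stage $j$ thus acts on the marginal of each run as $\mathcal M$ would, up to error $\epsilon/n$.

Now complete all runs in parallel. The forward messages of the $\mathcal S_j$ are included in Alice's first message. Each run ends within $2\epsilon$ of its target. By Fact 4(a), its coherent information in either direction is at least $(1-2\epsilon)\lfloor qn\rfloor-2$.

Repeat the whole array independently and hash each of its finitely many positions. Per run, this uses $\mathcal N\otimes\mathcal T$ exactly $n$ times, with side rate at most $\gamma+\epsilon$. Let $n\to\infty$, and then let $\gamma,\epsilon\to0$. ∎

## C. Three lemmas on the components of $\mathcal T$

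### 1. Mutually exclusive bases

The first lemma is a weak form of known uncertainty relations for random bases [25]. We include a proof for completeness.

**Lemma 9.** *Fix $L$ and $0<\delta<1$. For all large $K$ there are $L$ orthonormal bases of $\mathbb C^K$ such that every state $\rho$ satisfies*
$$\sum_{y=1}^L\Big(1-\frac{H_y(\rho)}{\log K}\Big)\le1+\delta ,$$
*where $H_y(\rho)$ is the entropy of the outcome in basis $y$.*

*Proof.* Put $\epsilon=\delta/(2L)$ and $s=\lfloor K^{1-\epsilon}\rfloor$. Choose the bases independently from the Haar measure.

For fixed unit vectors $a,b$ and a Haar unitary $U$, we have $\Pr[|\langle a|U|b\rangle|>\epsilon/2]\le \exp(-(K-1)\epsilon^2/4)$. The unit sphere of $\mathbb C^s$ has a $\frac14$-net of size at most $9^{2s}$. The norm of a matrix is at most twice its largest matrix element between net points. Moreover,
$$L^2K^{2s}9^{4s}\exp\!\big(-(K-1)\epsilon^2/4\big)\to0 .$$
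So for large $K$ the bases can be chosen such that $\|PP'\|\le\epsilon$ whenever $P$ and $P'$ project onto at most $s$ vectors of two different bases.

Let $P_y$ project onto the vectors of basis $y$ whose probability in $\rho$ exceeds $K^{\epsilon-1}$. There are at most $s$ of them. The other outcomes give
$$H_y(\rho)\ge(1-\epsilon)(1-\operatorname{Tr}\rho P_y)\log K .$$
The sum in the lemma is therefore at most $L\epsilon+\|\sum_yP_y\|$. This norm equals that of the block matrix $(P_yP_{y'})_{y,y'}$, which is at most $1+L\epsilon$. ∎

### 2. The lock outcomes are individually hidden

Apply step 1 of $\mathcal T^{\otimes n}$ to an arbitrary state of the locks and a further system $S$. Write $g=(g_\ell)_\ell$ and $k=(k_\ell)_\ell$. The resulting state is
$$\rho=\sum_{g,k}|g,k\rangle\langle g,k|\otimes\rho^S_{g,k},$$
with subnormalized blocks $\rho_{g,k}$. Let $\rho^{(\ell)}$ be obtained from $\rho$ by replacing $k_\ell$ with an independent uniform variable.

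For a state of this form, a hat denotes blockwise canonical purification. That is, each block $\rho_{g,k}$ is replaced by the rank-one operator of the vector $(\sqrt{\rho_{g,k}}\otimes I)\sum_i|i\rangle^S|i\rangle^{\bar S}$. In $\hat\rho^{(\ell)}$, the variable $k_\ell$ is uniform and independent of everything else, including $\bar S$.

**Lemma 10.** *Suppose $\log|S|\le sn$ and $\nu\ge2$, and put $\eta_\ell:=\|\hat\rho-\hat\rho^{(\ell)}\|_1$. Then*
$$\frac1n\sum_\ell\eta_\ell\le\eta:=2\Big(\frac{2(s+2)}{\nu-1}\Big)^{1/4}.$$

*Proof.* In each use, order the $\nu$ locks uniformly at random and measure all of them with independent design unitaries. Let $k_{\ell,i}$ be the outcome on the $i$th lock in this order, so that we may identify $k_\ell=k_{\ell,1}$. Let $\Gamma$ record all orders and unitaries.

Consider one lock, with measurement projectors $\Pi_k$ of rank $\nu$. The design property gives
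$$\mathbb E_G\sum_k(G^\dagger\Pi_kG)^{\otimes2}=aI+b\,\mathrm{SWAP},\qquad a=\frac{K\nu^2-1}{K^2\nu^2-1}\le\frac1K,\quad b=\frac{1-a}{K\nu}.$$
This operator has norm at most $(1+1/\nu)/K$. The mean collision probability of all $n\nu$ outcomes is thus at most $((1+1/\nu)/K)^{n\nu}$, so their entropy given $\Gamma$ is at least $n\nu\log K-2n$. Conditioning on $S$ lowers the entropy of a classical variable by at most $\log|S|$. Hence
$$n\nu\log K-H\big((k_{\ell,i})_{\ell,i}\,\big|\,S\Gamma\big)\le n(s+2).$$

Expand the left side by the chain rule, in order of increasing $i$. Every term is nonnegative. For $i\ge2$, the term of $k_{\ell,i}$ is at least
$$\log K-H\big(k_{\ell,i}\,\big|\,S\Gamma,(k_m)_{m\ne\ell}\big).$$
This quantity is the same for all $i\ge1$, because the order in use $\ell$ is uniform. For $i=1$ it is at least $D(\rho\|\rho^{(\ell)})$, since $g$ is a function of $\Gamma$. Therefore
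$$\frac1n\sum_\ell D(\rho\|\rho^{(\ell)})\le\frac{s+2}{\nu-1}.$$

The states $\hat\rho$ and $\hat\rho^{(\ell)}$ arise by dephasing $(g,k)$ in two unit vectors at distance $\|\sqrt\rho-\sqrt{\rho^{(\ell)}}\|_2$. Facts 4(b) and 4(c) give $\eta_\ell\le2\,(2D(\rho\|\rho^{(\ell)}))^{1/4}$. Concavity finishes the proof. ∎

### 3. Almost dephased systems are cheap to send

Let $\Delta_\ell$ denote complete dephasing of $X_\ell$ in the computational basis.

**Lemma 11.** *Let $\tau$ be a state of $X^n$, a classical register $b$ and further systems. Suppose there are states $\tau^{(\ell)}=\Delta_\ell(\tau^{(\ell)})$ with*
$$\frac1n\sum_\ell\|\tau-\tau^{(\ell)}\|_1\le\eta\le\frac14 .$$
*Then $\tau$ is within $3\eta^{1/4}$ of a mixture of states, each of which has a definite value of $b$ and is supported on $X^n$ in the span of a Hamming ball of radius $\sqrt\eta\,n$. Such a span has logarithmic dimension at most $n\big(H(\sqrt\eta)+\sqrt\eta\log K\big)$.*

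*Proof.* For $x\in\mathbb Z_K^n$, let $\Pi_x=|x\rangle\langle x|\otimes I$ and $\tau_x=\sqrt\tau\,\Pi_x\sqrt\tau$. Then $\sum_x\tau_x=\tau$, and each $\tau_x$ is block diagonal in $b$.

Consider the probability distribution $\Pr[x,x']=\operatorname{Tr}\Pi_{x'}\tau_x=\|\Pi_{x'}\sqrt\tau\,\Pi_x\|_2^2$. It satisfies
$$\Pr[x_\ell\ne x'_\ell]=\|\sqrt\tau-\Delta_\ell(\sqrt\tau)\|_2^2\overset{a}{\le}\big\|\sqrt\tau-\sqrt{\tau^{(\ell)}}\big\|_2^2\overset{b}{\le}\|\tau-\tau^{(\ell)}\|_1 .$$
Here (a) holds because $\Delta_\ell$ is an orthogonal projection for the Hilbert–Schmidt inner product and fixes $\sqrt{\tau^{(\ell)}}$, and (b) is Fact 4(c).

By Markov's inequality, $x'$ lies outside the ball of radius $\sqrt\eta\,n$ around $x$ with probability at most $\sqrt\eta$. Project each $\tau_x$ onto the span of that ball. By the gentle measurement lemma [21], this changes their sum by at most $2\eta^{1/4}$. Split the projected operators according to $b$, and assign the missing weight, at most $\sqrt\eta$, to any state of the required form. The last claim is the usual volume bound for Hamming balls. ∎

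## D. Lower bound on $\mathcal Q_{[2]}(\mathcal N\otimes\mathcal T)$

**Lemma 12.** *For every channel $\mathcal N$,*
$$\mathcal Q_{[2]}(\mathcal N\otimes\mathcal T)\ge\frac\delta L\operatorname{val}_{\mathcal N}(W)\log K-1-\log(\mu+1).$$
*If $\sigma^{RB}$ is an output state of $\mathcal N$, the same bound with $\operatorname{Tr}W\sigma$ in place of $\operatorname{val}_{\mathcal N}(W)$ holds at side rate zero.*

*Proof.* Take a code for $\mathcal N$ all of whose output pairs are in the state $\omega$. For each pair, Alice feeds $R$ into $\mathcal T$. She feeds halves of maximally entangled states into $X$ and into the locks.

Bob performs the Bell measurement on $BC$ and obtains a uniform outcome $y$. This measurement commutes with the test, so we may regard it as happening first. Applying $U_y$ to $B'$ then leaves $RB'$ in the state $\omega$. Hence
$$\Pr[y=\theta,\ f=1]=\frac\delta L\operatorname{Tr}W\omega=:q .$$
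Bob measures every $V_i$ in the complex conjugate of basis $y$, obtaining a list $\mathbf v$ of $\mu+1$ values. On the event above, $u$ occurs in the list. Therefore
$$H(u|\mathbf v)\le1+\log(\mu+1)+(1-q)\log K .$$

Bob sends $g$ and $\mathbf v$. Alice measures the partner of $\Lambda_j$ with the transposed projectors, obtains $k$, and removes that phase on her half $X'$ of the data pair. The states of the pair for different $u$ are orthogonal and maximally entangled, so
$$-H(X|X'\mathbf v)=\log K-H(u|\mathbf v).$$
Repeat the code independently and hash each position from Bob to Alice. His hashing measurement acts only on the systems $X$, so its outcome joins the same message.

For every $\gamma>0$ we can take $\omega$ arbitrarily close to any point of $\mathcal C(\mathcal N)$. An output state needs no side qubits. ∎

## E. Upper bound on $\mathcal Q_{[2]}(\mathcal N\otimes\mathcal T)$

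Write $\operatorname{val}^\gamma_{\mathcal N}(W)$ for the maximum of $\operatorname{Tr}W\omega$ over $\mathcal C_\gamma(\mathcal N)$.

**Lemma 13.** *Let $0<\delta<1$, and let the input and output dimensions of $\mathcal N$ be at most $d_0$. Use the bases of Lemma 9, with $K\ge4Ld_0|R|$. Let $\eta$ be as in Lemma 10 with $s=\log(2d_0|R|K)$, and suppose that*
$$\eta\le\tfrac14,\qquad H(\sqrt\eta)+\sqrt\eta\log K\le\delta .$$
*Put $\gamma=2\delta(1+\log d)$. Then every rate $q\le\log K$ achievable over $\mathcal N\otimes\mathcal T$ with two messages and side rate $\delta$ satisfies*
$$\frac q{\log K}\le(1+\delta)\Big[\frac\delta L\big(\operatorname{val}^\gamma_{\mathcal N}(W)+2\delta+4\eta^{1/4}\big)+\eta\Big]+\xi ,\tag{1}$$
*where*
$$\xi=4\eta+\frac{5L}\mu+L\sqrt{\frac{2\log(2L)}\mu}+\frac{\log(dd_0)+9}{\log K}.$$

*Proof.* Consider protocols of length $n\to\infty$ producing $\lfloor qn\rfloor$ ebits with vanishing error. Fix the best value of Alice's first message.

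Alice prepares a state of her memory $A_0$, the locks, and
$$S:=(\text{the inputs of }\mathcal N^{\otimes n},\ F,\ R^n,\ X^n),$$
where $F$ holds the side qubits. Thus $\log|S|\le sn$. Bob applies an instrument to everything he receives, producing his share $\hat B$ of the ebits and a message $Y$. We include $g$ in $Y$. Alice then decodes from $A_0Y$.

### 1. The experiment and its hybrids

We call the following process *the experiment*. Start from the state $\hat\rho$ of Lemma 10, perform steps 2–4 of every use of $\mathcal T$, apply $\mathcal N^{\otimes n}$, and apply Bob's instrument. We retain the internal systems and variables of $\mathcal T$ for the analysis.

*Hybrid $\ell$* is the same process started from $\hat\rho^{(\ell)}$. Any state produced by the same operations in the experiment and in hybrid $\ell$ differs by at most $\eta_\ell$.

In hybrid $\ell$, the variable $k_\ell$ is uniform and independent. We may therefore draw the phase $c_\ell$ uniformly and independently, and define $k_\ell=c_\ell-u_\ell$ afterwards. This has the following consequence.

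> **(P)** In hybrid $\ell$, the system $X_\ell$ receives an independent uniform phase. The choices of $\theta_\ell,e_\ell,o_\ell$ and the measurements in steps 2 and 3 of use $\ell$ can all be postponed until after Bob's instrument.

Given $(g,k)$, the state of $A_0S$ is an extension of the state of $S$. So $A_0$ can be produced from $\bar S$ by a channel depending on $(g,k)$. Fact 4(a), data processing and the chain rule give
$$
\begin{aligned}
qn-o(n)&\le-H(\hat B|\bar SYk)=-H(\hat B|\bar SY)+I(\hat B;k|\bar SY)\\
&\le-H(\hat B|\bar SY)+\sum_\ell\big[\log K-H(k_\ell|\hat B\bar SYk_{<\ell})\big].
\end{aligned}\tag{2}
$$

### 2. Little entanglement is available without $k$

Let $\zeta$ be the state of $\bar S$ and everything Bob receives, and put $\Delta=\Delta_1\cdots\Delta_n$.

In $\Delta(\zeta)$, condition on the value of $X^n$ and on all classical variables of $\mathcal T^{\otimes n}$. The systems $V$ are then in a product state with the rest. Bob's only other quantum systems are the outputs of $\mathcal N^{\otimes n}$, $F$ and $C^n$. Fact 4(d) gives
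$$E_R(\Delta(\zeta))\le n(\log(dd_0)+1).$$
For every separable $\chi$, the state $\Delta(\chi)$ is separable and
$$D(\zeta\|\Delta(\chi))=D(\zeta\|\Delta(\zeta))+D(\Delta(\zeta)\|\Delta(\chi)).$$
The last term is at most $D(\Delta(\zeta)\|\chi)$. Hence $E_R(\zeta)\le D(\zeta\|\Delta(\zeta))+E_R(\Delta(\zeta))$.

Next,
$$
\begin{aligned}
D(\zeta\|\Delta(\zeta))&=\sum_\ell D\big(\Delta_{<\ell}(\zeta)\,\big\|\,\Delta_{<\ell}\Delta_\ell(\zeta)\big)\\
&\overset a\le\sum_\ell\big[H(\Delta_\ell(\zeta))-H(\zeta)\big]\overset b\le\sum_\ell(2\eta_\ell\log K+2).
\end{aligned}
$$
Here (a) is data processing. For (b), property (P) gives $\|\zeta-\Delta_\ell(\zeta)\|_1\le2\eta_\ell$. The two states agree outside $X_\ell$, so Fact 4(a) applies to the conditional entropy of $X_\ell$.

Using Fact 4(d) once more, we obtain
$$-H(\hat B|\bar SY)\le E_R(\zeta)\le n\big(2\eta\log K+\log(dd_0)+3\big).\tag{3}$$

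### 3. Probing Bob's instrument

For every use $\ell$ and every $t=1,\dots,\mu$, measure the unused system $\bar V_{\ell,o_\ell(t)}$ in an independent uniformly random one of the $L$ bases. The *probe* $(\ell,t)$ consists of the basis and the outcome.

Order the probes lexicographically. Let $Z_{\ell t}$ consist of $Y$, all the permutations $o$, and all probes before $(\ell,t)$. Let $w_{\ell ty}$ denote the outcome of probe $(\ell,t)$ when its basis is $y$. Define, from the statistics of the experiment,
$$\beta^{\ell t}_y(z):=1-\frac{H(w_{\ell ty}\,|\,Z_{\ell t}=z)}{\log K},$$
and set this to zero if $z$ has probability zero. For fixed $z$, all $L$ entropies refer to the same state of one system. Lemma 9 gives
$$\beta^{\ell t}_y(z)\ge0,\qquad\sum_y\beta^{\ell t}_y(z)\le1+\delta .\tag{4}$$

Put
$$\Xi:=(\hat B,\bar S,k,c,\theta,f),\qquad\Xi_\ell:=(\hat B,\bar S,k_{<\ell},c_\ell,\theta_\ell,f_\ell).$$
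The assumptions on $q$ and $K$ give $\log|\Xi|\le5n\log K$.

The probes are classical, so by the chain rule their conditional mutual informations with $\Xi$ sum to at most $\log|\Xi|$. Each basis is chosen with probability $1/L$. Therefore
$$\frac1{n\mu}\sum_{\ell,t,y}I(w_{\ell ty};\Xi|Z_{\ell t})\le\frac{5L}\mu\log K .\tag{5}$$
The same argument within one use gives, for each $\ell$,
$$\frac1\mu\sum_{t,y}I(w_{\ell ty};\theta_\ell f_\ell|Z_{\ell t})\le\frac{L\log(2L)}\mu .\tag{6}$$

Fix $\ell$ and $t$, and abbreviate $Z=Z_{\ell t}$, $w_y=w_{\ell ty}$ and $\beta_y=\beta^{\ell t}_y$. Define $\tilde u$ as $u_\ell$ is defined, but with position $o_\ell(t)$ in place of $o_\ell(0)$. Thus $\tilde u$ is the outcome on $\bar V_{\ell,o_\ell(t)}$ in basis $\theta_\ell$ if $f_\ell=1$, and is fresh and uniform otherwise.

In hybrid $\ell$ we have
$$H(u_\ell|\Xi_\ell Z)=H(\tilde u|\Xi_\ell Z).$$
Indeed, by (P) the uniform permutation $o_\ell$ can be drawn after Bob has acted. Exchanging its entries at positions $0$ and $t$ exchanges the roles of $u_\ell$ and $\tilde u$. It leaves $\Xi_\ell$ and the probes in $Z$ unchanged, and relabels the conditioning variable $o_\ell$ bijectively.

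In the experiment, it follows that
$$
\begin{aligned}
H(k_\ell|\hat B\bar SYk_{<\ell})&\overset a\ge H(u_\ell|\Xi_\ell Z)\\
&\overset b\ge H(\tilde u|\Xi_\ell Z)-2\eta_\ell\log K-4\\
&\ge H(\tilde u|\Xi Z)-2\eta_\ell\log K-4 .
\end{aligned}\tag{7}
$$
Here (a) adds conditioning and uses $u_\ell=c_\ell-k_\ell$. Step (b) passes to the hybrid and back by Fact 4(a).

Let $\mathsf E_y$ be the event $\{\theta_\ell=y,\ f_\ell=1\}$. Since $\tilde u$ is fresh and uniform when $f_\ell=0$,
$$
\begin{aligned}
\log K-H(\tilde u|\Xi Z)&=\sum_y\Pr[\mathsf E_y]\big(\log K-H(w_y|\Xi Z,\mathsf E_y)\big)\\
&\overset a\le\sum_y\Pr[\mathsf E_y]\big(\log K-H(w_y|Z,\mathsf E_y)\big)+\sum_yI(w_y;\Xi|Z)\\
&\overset b\le\Big(\mathbb E[f_\ell\,\beta_{\theta_\ell}(Z)]+\sum_y\sqrt{2I(w_y;\theta_\ell f_\ell|Z)}\Big)\log K+2+\sum_yI(w_y;\Xi|Z).
\end{aligned}\tag{8}
$$
Step (a) uses
$$\Pr[\mathsf E_y]\,I(w_y;\Xi|Z,\mathsf E_y)\le I(w_y;\Xi|Z\theta_\ell f_\ell)\le I(w_y;\Xi|Z),$$
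which holds because $\theta_\ell$ and $f_\ell$ are part of $\Xi$.

Step (b) replaces the distribution of $w_y$ given $(z,\mathsf E_y)$ by its distribution given $z$. By Fact 4(b), the distances between these distributions, summed with weights $\Pr[z,\mathsf E_y]$, are at most $\sqrt{2I(w_y;\theta_\ell f_\ell|Z)}$. Fact 4(a) then bounds the change in entropy.

Average (7) and (8) over $\ell$ and $t$, and use (5), (6) and the Cauchy–Schwarz inequality. Together with (2) and (3), this gives
$$\frac q{\log K}\le\frac1{n\mu}\sum_{\ell,t}\mathbb E\big[f_\ell\,\beta^{\ell t}_{\theta_\ell}(Z_{\ell t})\big]+\xi+o(1).\tag{9}$$

### 4. Extracting a teleportation correction

For each $\ell$, define a guess $a_\ell$ as follows. Draw $t$ uniformly, and output $y$ with probability $\beta^{\ell t}_y(Z_{\ell t})/(1+\delta)$. Assign the remaining probability to $y=1$. This rule is well defined by (4), and we use the same rule in the hybrids. In the experiment,
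$$\frac1\mu\sum_t\mathbb E\big[f_\ell\,\beta^{\ell t}_{\theta_\ell}(Z_{\ell t})\big]\le(1+\delta)\Pr[a_\ell=\theta_\ell,\ f_\ell=1].\tag{10}$$

In hybrid $\ell$, property (P) lets us produce $a_\ell$ before $\theta_\ell$ and $e_\ell$ are drawn and before the test is performed. Let $\omega_\ell$ be the state of $R_\ell B'_\ell$ obtained by applying $U_{a_\ell}$ to $B'_\ell$ at that moment.

On the event $a_\ell=\theta_\ell$, the test applies exactly this correction. So in hybrid $\ell$ the event in (10) has probability $(\delta/L)\operatorname{Tr}W\omega_\ell$. In the experiment, therefore,
$$\Pr[a_\ell=\theta_\ell,\ f_\ell=1]\le\frac\delta L\operatorname{Tr}W\omega_\ell+\eta_\ell .\tag{11}$$

### 5. A code that does not use $\mathcal T$

It remains to show that $\frac1n\sum_\ell\omega_\ell$ is close to $\mathcal C_\gamma(\mathcal N)$.

Let $\tau$ be the state of the following systems in the experiment, after step 4 of $\mathcal T$ and before $\mathcal N^{\otimes n}$ acts:

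- the classical register $b=(g,e,\theta,o,v)$;
- the inputs of $\mathcal N^{\otimes n}$, together with $F$ and $X^n$;
- $R_\ell$ for the uses with $e_\ell=0$, and $C_\ell$ for the uses with $e_\ell=1$.

Given $b$, the pairs $B'_\ell C_\ell$ with $e_\ell=0$, all systems $V$, and the unmeasured systems $\bar V$ are in a known state that is in a product with $\tau$. By (P), the counterpart of $\tau$ in hybrid $\ell$ is invariant under $\Delta_\ell$. So Lemma 11 applies to $\tau$.

The code is as follows.

1. Alice samples a component of the mixture in Lemma 11 and prepares it locally. If more than $2\delta n$ uses have $e_\ell=1$, she aborts and both parties output fixed states. This has probability $o(1)$, up to the approximation error in Lemma 11.
2. She sends $b$ and the centre of the Hamming ball classically, and sends the inputs of $\mathcal N^{\otimes n}$ through the channel.
3. She sends $F$, the systems $C_\ell$ with $e_\ell=1$, and the compressed $X^n$ noiselessly. This takes at most $n(\delta+2\delta\log d+\delta)=\gamma n$ qubits.
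4. Bob decompresses $X^n$ and locally prepares the remaining systems described above. He applies his instrument, performs the probes, and computes every $a_\ell$.
5. If $e_\ell=0$, Alice outputs $R_\ell$, and Bob applies $U_{a_\ell}$ to $B'_\ell$ and outputs it. If $e_\ell=1$, both output fixed states.

This is an $(n,\gamma)$-code for $\mathcal N$. Its output is within $3\eta^{1/4}+o(1)$ of the result of applying the same output rule in the experiment.

The $\ell$th pair of that result is within $\eta_\ell$ of its counterpart in hybrid $\ell$. The counterpart equals $\omega_\ell$ with probability $1-\delta$ and a fixed state otherwise, so it is within $2\delta$ of $\omega_\ell$. Hence
$$\frac1n\sum_\ell\operatorname{Tr}W\omega_\ell\le\operatorname{val}^\gamma_{\mathcal N}(W)+2\delta+4\eta^{1/4}+o(1).\tag{12}$$
Substituting (10)–(12) into (9) and letting $n\to\infty$ proves (1). ∎

## F. Proofs of the main results

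*Proof of Theorem 2.* For an integer $i\ge8$, put $\delta=1/i$ and $d_0=i$. Choose the parameters of $\mathcal T_i$ in the following order.

First choose $\mu$ such that
$$\frac{5L}\mu+L\sqrt{\frac{2\log(2L)}\mu}\le\frac{\delta^2}{3L}.$$
Next choose $K\ge4Ld_0|R|$ large enough for Lemma 9 and such that
$$\frac{\log(dd_0)+9}{\log K}\le\frac{\delta^2}{3L},\qquad\frac{1+\log(\mu+1)}{\log K}\le\frac{\delta^2}L .$$
Finally choose $\nu$ so large that $\eta$ satisfies the hypotheses of Lemma 13 and $6\eta+8\eta^{1/4}\le\delta^2/(3L)$.

Put $C_i=(\delta/L)\log K$. The conditions on $K$ imply $C_i\ge i$.

Since $(1+\delta)(x+2\delta)\le x+5\delta$ for $0\le x\le1$, the right side of (1) is at most
$$\frac\delta L\big(\operatorname{val}^\gamma_{\mathcal N}(W)+6\delta\big)<1 .$$
In particular the rate $\log K$ is not achievable, so the restriction $q\le\log K$ in Lemma 13 loses nothing.

For every $\mathcal N$ with dimensions at most $i$, Lemmas 12 and 13 now give
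$$\operatorname{val}_{\mathcal N}(W)-\frac1i\;\le\;\frac{\mathcal Q_{[2]}(\mathcal N\otimes\mathcal T_i)}{C_i}\;\le\;\operatorname{val}^{\gamma_i}_{\mathcal N}(W)+\frac6i,\qquad\gamma_i=\frac{2(1+\log d)}i .$$
The compact sets $\mathcal C_{\gamma_i}(\mathcal N)$ decrease to $\mathcal C(\mathcal N)$. Hence $\operatorname{val}^{\gamma_i}_{\mathcal N}(W)\to\operatorname{val}_{\mathcal N}(W)$. ∎

*Proof of Theorem 1.* Proposition 8 shows that statement 1 implies statement 2, which implies statement 3.

Suppose statement 1 fails. Then some output state $\sigma$ of $\mathcal M$ lies outside the compact convex set $\mathcal C(\mathcal N)$. A separating Hermitian operator can be shifted and rescaled to give $0\le W\le I$ with
$$\operatorname{val}_{\mathcal N}(W)<\operatorname{Tr}W\sigma\le\operatorname{val}_{\mathcal M}(W).$$
By Theorem 2,
$$\mathcal Q_{[2]}(\mathcal M\otimes\mathcal T_i)-\mathcal Q_{[2]}(\mathcal N\otimes\mathcal T_i)=C_i\big(\operatorname{val}_{\mathcal M}(W)-\operatorname{val}_{\mathcal N}(W)+o(1)\big)\to\infty .$$
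So statement 3 fails. ∎

*Proof of Corollary 3.* Squashed entanglement is convex, continuous, and zero only on separable states. It is at most the logarithm of the Schmidt number, and it satisfies $E_{\rm sq}(R^n:B^n)\ge\sum_\ell E_{\rm sq}(R_\ell:B_\ell)$ [20, 26].

Consider an $(n,\gamma)$-code for $\mathcal N_{\lambda,p}$. Condition on Alice's message, on the branch taken in every use, and on the outcomes in the measure-and-prepare branches. If $j$ uses were noiseless, the output has Schmidt number at most $2^{j+\gamma n}$. The mean of $j$ is $(1-\lambda)n$, so the average output has $E_{\rm sq}\le1-\lambda+\gamma$.

Thus every state in $\mathcal C(\mathcal N_{\lambda,p})$ has $E_{\rm sq}\le1-\lambda$. The same argument for the channel with one-dimensional input and output shows that it produces only separable states. Under the respective hypotheses, neither channel simulates $\mathcal M$, and Theorem 1 applies. ∎

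**Remark 14** (Removing the side qubits). Suppose $\mathcal Q(\mathcal N)>0$. For large $n$, the $\gamma n$ side qubits can be sent with vanishing error through $2\gamma n/\mathcal Q(\mathcal N)$ further uses of $\mathcal N$. This changes rates by a factor $1-O(\gamma)$. If the extra positions of a code are filled with fixed states, it changes the average output by $O(\gamma)$. Hence
$$\mathcal C(\mathcal N)=\mathcal C_0(\mathcal N),\qquad\mathcal Q_{[r]}(\mathcal N\otimes\mathcal T)=\mathcal Q^0_{[r]}(\mathcal N\otimes\mathcal T).$$
For $\mathcal M$ we always have $\mathcal Q^0_{[r]}\le\mathcal Q_{[r]}$, and the separation in the proof of Theorem 1 needs only the zero-side-rate part of Lemma 12. So in this case Theorem 1 holds with no noiseless qubits anywhere.
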